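# UNDECIDABLE CONNECTIVITY OF THE SET OF DYNAMIC DECENTRALIZED CONTROLLERS THAT STABILIZE TWO PLANTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stabilizing static decentralized controllers can form exponentially many connected components, and controller memory has been expected to improve connectivity. We study the components that persist when the controller order may grow without bound. For every finitely presented group, we construct two stable plants such that the persistent components of the diagonal controllers stabilizing both are in bijection with the group. Equivalently, there is one plant, and each local controller is used at exactly two stations. For this structure, it is undecidable whether memory connects the stabilizing set, and even whether it connects two given static gains. For one fixed pair of plants, neither the order nor the quadratic cost needed to travel to the optimal controller has a computable bound. Every finitely presented group also occurs for a single plant with no repeated controllers, provided that an $H_\infty$ constraint is imposed.

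**Key words.** decentralized control, simultaneous stabilization, connectivity, undecidability

**AMS subject classifications.** 93A14, 93D15, 90C26, 14P10, 20F10

## 1. Introduction.

Local search finds the optimal linear-quadratic regulator even though the problem is nonconvex [8]. The geometry of centralized output feedback is also favorable. Full-order stabilizing controllers form at most two connected components, and only one if the plant is stable [19]. The bound of two survives an $H_\infty$ constraint [11].

Structural constraints change this picture. Feng and Lavaei [9] proved that stabilizing static decentralized controllers can form exponentially many components. Their first construction [9, Theorem 4.5] uses gains $\operatorname{diag}(k,k)$, in which each free entry appears twice, and their second uses ordinary diagonal gains. They proposed dynamic controllers as the next case to study and expected better connectivity there. The underlying question is whether a designer can remove the obstruction to local search by adding states, and if so, how many are needed.

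This paper shows that, for the structure $\operatorname{diag}(k,k)$, neither question has an algorithmic answer. The components that remain separate at every order can be indexed by an arbitrary finitely presented group. Hence no computable test, however inefficient, characterizes the plants for which memory restores connectivity. When two controllers can be connected, the required order has no computable bound. Even with unlimited memory, a path to the optimum may have to climb over a cost barrier that has no computable bound.

Our plants are stable and have a zero at the origin. Each is a direct sum of two plants, so the feasible set consists of the ordinary diagonal controllers that stabilize two models. We also treat one plant with no repeated controllers under an $H_\infty$ constraint. We do not settle the case of one plant, no repetition, and stability as the only constraint.

Several lines of work are related to ours. The topology of static stabilizing sets is studied further in [5, 12]. Recent preprints show that static output-feedback stabilization is NP-hard [14] and complete for the existential theory of the reals [13]. These questions are semialgebraic and therefore decidable. Centralized stabilization of two plants is classical [18]. For three plants, Blondel and Gevers [3] ruled out stabilizability tests built from finitely many rational operations, which is a different notion from the algorithmic undecidability considered here.

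Describing rational functions by homotopy classes of continuous maps goes back to Brockett [4] and Segal [17]. Fundamental groups also index components of open-loop landscapes in quantum control [6]. The idea that an unsolvable word problem forces deep barriers in a variational problem is due to Nabutovsky [16]. Basu and Perrucci [1] showed that a single multiaffine polynomial has restricted topology, whereas three can emulate sums of squares. Our main construction realizes every finite connected homotopy type with two multiaffine determinants.

Section 2 formulates the problem. Section 3 identifies the persistent components for a special class of plants, and section 4 shows that this class is universal. Sections 5 and 6 derive the consequences for algorithms, memory, and cost. Section 7 treats the $H_\infty$ constraint, and section 8 concludes.

## 2. Problem formulation.

Consider the system
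$$\dot x=Ax+Bu,\qquad y=Cx,$$
with $N$ stations, each having one input and one output. There are $m$ local controllers, and station $j$ runs a copy of controller $\iota(j)$, where $\iota$ is a given surjection. For a vector $k$ of length $m$, write
$$[k]=\operatorname{diag}(k_{\iota(1)},\dots,k_{\iota(N)}).$$

A *controller of order $q$* is a list $K$ of $m$ real single-input single-output realizations $(A_i,B_i,C_i,D_i)$, each with $q$ states. Their transfer functions are denoted by $k_i(s)$, so that $u=[k]y$. Let $\mathcal K_q$ be the set of controllers of order $q$ for which the closed-loop matrix is Hurwitz, with the Euclidean topology.

Our main case is $N=2m$ and $[k]=\operatorname{diag}(k,k)$, with a plant that is the direct sum of two $m\times m$ plants. Then $\mathcal K_q$ is the set of diagonal controllers of order $q$ that stabilize both plants.

*Padding* appends a decoupled state $\dot\xi=-\xi$ to every local controller and embeds $\mathcal K_q$ in $\mathcal K_{q+1}$. Two controllers are *linked* if, after padding, a path in some $\mathcal K_q$ joins them. The equivalence classes are the *persistent components*. If there is exactly one, the stabilizing set is *eventually connected*. We use the same terms for other feasible sets of controllers.

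The choice of realization does not affect linking. The following lemma is proved in Appendix A.

**LEMMA 2.1.** *Suppose that two realizations have the same scalar transfer function and that their hidden (uncontrollable or unobservable) modes are stable. After padding, they are joined by a path of realizations with that transfer function and with stable hidden modes.*

We use the following standard facts.

- A semialgebraic set has finitely many components. From rational data, one can compute these components, decide whether they are bounded, and decide whether two rational points lie in the same one. Bounded semialgebraic sets can be effectively triangulated, so presentations of their fundamental groups are computable [2].
- Some finitely presented group has an unsolvable word problem (Novikov–Boone). Triviality and finiteness of a finitely presented group are undecidable (Adian–Rabin). Two finite presentations define isomorphic groups if and only if finitely many Tietze transformations relate them [15].

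## 3. Connectivity properties for band-pass plants.

Let $\varphi(s)=s/(s+1)^2$. In this section, the plant has transfer matrix $\varphi(s)M$ for a constant $M\in\mathbb R^{N\times N}$, and it is realized by
$$A=I_N\otimes\begin{bmatrix}0&1\\-1&-2\end{bmatrix},\qquad B=M\otimes\begin{bmatrix}0\\1\end{bmatrix},\qquad C=I_N\otimes\begin{bmatrix}0&1\end{bmatrix}.\tag{3.1}$$

The substitution $z=(1-s)/(1+s)$ maps the closed right half plane, including $\infty$, onto the closed unit disc $\mathbb D$. It gives $\varphi=(1-z^2)/4$. To a controller of order $q$, associate
$$d_i=\frac{\det(sI-A_i)}{(s+1)^q},\qquad n_i=\varphi k_id_i .$$
These are real polynomials in $z$, of degrees at most $q$ and $q+2$, that satisfy
$$d_i(-1)=1,\qquad n_i(-1)=n_i(1)=0.\tag{3.2}$$
Padding does not change them. Conversely, the controllable canonical form realizes every such pair $(n,d)$ and depends continuously on it.

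The closed-loop characteristic polynomial is a power of $s+1$ times $\det([d]-M[n])$. Thus, a controller is stabilizing if and only if $(n,d)$ maps $\mathbb D$ into
$$\mathcal U=\{(n,d)\in\mathbb C^m\times\mathbb C^m:\det([d]-M[n])\ne0\}.\tag{3.3}$$

It is useful to allow a more general open set $\mathcal U\subset\mathbb C^m\times\mathbb C^m$, subject to two assumptions. Here $\mathbf 1$ denotes the vector of ones.

- **(U1)** The set $\mathcal U$ contains $(0,\mathbf 1)$ and is invariant under multiplying any pair $(n_i,d_i)$ by a nonzero complex number. No pair $(n_i,d_i)$ equals $(0,0)$ on $\mathcal U$.
- **(U2)** The connected component $X$ of the origin in $\{\kappa\in\mathbb R^m:(\kappa,\mathbf 1)\in\mathcal U\}$ is bounded.

The set (3.3) always satisfies (U1). Call a controller *admissible* if $(n,d)$ maps $\mathbb D$ into $\mathcal U$. By (U1), its hidden modes are stable, and the paths of Lemma 2.1 preserve admissibility.

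The *trace* of an admissible controller is the curve $\kappa=(n_i/d_i)_i=\varphi k$ restricted to $z\in[-1,1]$. It starts at $0$ and stays in $X$ as long as all $d_i$ are positive. At a first zero of some $d_i$, boundedness of $X$ would force $n_i=0$, contrary to (U1). Hence all $d_i$ are positive on $[-1,1]$, and the trace is a loop in $X$ based at $0$.

**THEOREM 3.1.** *Under* (U1) *and* (U2), *the trace induces a bijection from the persistent components of the admissible controllers onto $\pi_1(X,0)$. Every component contains a controller with $d=\mathbf 1$ and rational coefficients.*

*Proof.* A path of admissible controllers gives a homotopy of traces, so the map is well defined. We first make two observations.

*Approximation.* Consider the pairs $(n,d)$ that are continuous on $\mathbb D$, holomorphic in its interior, real on $[-1,1]$, and satisfy (3.2). Give them the supremum norm, and let $\mathcal O$ be the open subset of pairs with values in $\mathcal U$. Polynomial pairs are dense: dilate, truncate the Taylor series, and restore (3.2) by a small affine correction.

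A path in $\mathcal O$ with polynomial endpoints can therefore be replaced by a polygonal path in $\mathcal O$ with polynomial vertices. This path has bounded degree, so it can be realized continuously at a single order. By Lemma 2.1, controllers whose pairs are joined in $\mathcal O$ are linked.

*Squeezing.* For $0<t\le1$, let $\psi_t:\mathbb D\to\mathbb D$ be the map $s\mapsto s^t$ written in the variable $z$. It is jointly continuous in $(t,z)$ and holomorphic in the interior. It restricts to an increasing homeomorphism of $[-1,1]$, and $\psi_1$ is the identity. Since $|\arg s^t|\le t\pi/2$, we have
$$|\operatorname{Im}\psi_t|=\frac{2|\operatorname{Im}s^t|}{|1+s^t|^2}\le \frac{t\pi}{2}.$$
Now take a compact family of polynomial pairs of bounded degree that satisfy (3.2) and map $[-1,1]$ into $\mathcal U$. They map a common complex neighborhood of $[-1,1]$ into $\mathcal U$. For small $t$, their compositions with $\psi_t$ therefore all belong to $\mathcal O$.

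*Surjectivity.* By the Weierstrass theorem, every class in $\pi_1(X,0)$ contains a polynomial loop $\gamma$. For small $t$, the pair $(\gamma\circ\psi_t,\mathbf 1)$ lies in $\mathcal O$, and its trace is a reparametrization of $\gamma$. Approximate $\gamma\circ\psi_t$ on $\mathbb D$ by a polynomial with rational coefficients that vanishes at $\pm1$. This gives the required controller.

*Injectivity.* Suppose that the admissible pairs $(n^0,d^0)$ and $(n^1,d^1)$ have homotopic traces $\kappa^0$ and $\kappa^1$. Work first with real continuous pairs on $[-1,1]$ that satisfy (3.2) and take values in $\mathcal U$. Moving $d^j$ linearly to $\mathbf 1$ while keeping $\kappa^j$ fixed joins $(n^j,d^j)$ to $(\kappa^j,\mathbf 1)$. Together with the homotopy, this joins the two given pairs.

By the Weierstrass theorem, this path can be replaced by a polygonal one with polynomial vertices. After composition with $\psi_t$ for small $t$, it lies in $\mathcal O$. Finally, $(n^j,d^j)\circ\psi_\tau$ lies in $\mathcal O$ for all $\tau\in[t,1]$, because $\psi_\tau$ maps $\mathbb D$ into itself. The two pairs are thus joined in $\mathcal O$, and the controllers are linked. ∎

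Multiplication in $\pi_1(X,0)$ can be implemented by placing controllers in separate frequency bands.

**LEMMA 3.2.** *Fix $\mathcal U$ as above and a finite generating set of $\pi_1(X,0)$. There are a constant $q_0$ and an algorithm that, given a word $w$ in the generators and their inverses, returns an admissible controller $K_w$ whose trace represents $w$. Its local controllers are stable, have rational coefficients, and have order at most $q_0|w|$.*

*Proof.* For each letter $\sigma$, fix a representative $(\kappa^\sigma,\mathbf 1)$ from Theorem 3.1, and regard $\kappa^\sigma$ as a function of $s$. Let $q_0$ bound the degrees of their entries. There are $c,\eta>0$ such that, for every letter and every $s$ in the closed right half plane,
$$\|\kappa^\sigma(s)\|\le c\min(|s|,1/|s|),$$
and $(\kappa,\mathbf 1)\in\mathcal U$ whenever $\|\kappa-\kappa^\sigma(s)\|<\eta$. Fix an integer $\lambda\ge2$ with $4c\lambda^{-1/4}<\eta$. For $w=\sigma_1\cdots\sigma_\ell$, put
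$$\kappa^w(s)=\sum_{j=1}^{\ell}\kappa^{\sigma_j}(\lambda^js),\qquad k^w=\kappa^w/\varphi .$$
The entries of $k^w$ are proper and stable, of degree at most $q_0\ell$. Let $K_w$ be a stable rational realization.

For a given $s$, call the term with $\big|\log|\lambda^js|\big|$ smallest the dominant term. The other terms have total norm at most
$$2c\sum_{i\ge1}\lambda^{-(i-1/2)}\le4c\lambda^{-1/2}<\eta .$$
Hence $K_w$ is admissible.

To identify its class, take a continuous cutoff $0\le\chi\le1$ that equals $1$ on $[\lambda^{-1/4},\lambda^{1/4}]$ and vanishes outside $(\lambda^{-1/2},\lambda^{1/2})$. On the real axis, $\chi\kappa^\sigma$ is within $\eta$ of $\kappa^\sigma$ and is therefore homotopic to it. The sum $\sum_j(\chi\kappa^{\sigma_j})(\lambda^js)$ is the concatenation of these loops. At each $s$, both this sum and $\kappa^w(s)$ are within $\eta$ of the dominant term, so a straight-line homotopy joins them in $X$. ∎

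## 4. Universal subclass.

The main result is the following.

**THEOREM 4.1.** *From a finite presentation of a group $\Gamma$, one can compute an integer $m$ and matrices $M_1,M_2\in\mathbb Q^{m\times m}$ with the following property. For the diagonal controllers that stabilize both $\varphi M_1$ and $\varphi M_2$, the set $X$ is bounded and $\pi_1(X,0)\cong\Gamma$. Consequently, the persistent components are in bijection with $\Gamma$.*

By Theorem 3.1, the task is to prescribe a component of
$$\{\kappa\in\mathbb R^m:\det(I-M_1\operatorname{diag}\kappa)\,\det(I-M_2\operatorname{diag}\kappa)\ne0\}.\tag{4.1}$$
Each determinant is affine in each gain, so neither can be chosen freely. We make their zero sets nearly coincide and use the thin region between them. The next lemma allows us to prescribe where this region has positive thickness.

**LEMMA 4.2.** *Let $\mathcal B\subset\mathbb R^r$ be a closed ball. The functions*
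$$V(y)=p(y)-2\sum_{j=1}^h\alpha_j(y)\sqrt{\beta_j(y)},\tag{4.2}$$
*where $p$ is a polynomial of degree at most two and $\alpha_j,\beta_j$ are affine and positive on $\mathcal B$, are dense in $C^1(\mathcal B)$.*

*Proof.* These functions form a convex cone. If it is not dense, the Hahn–Banach theorem gives a nonzero continuous linear functional $\Lambda$ that is nonnegative on it. In particular, $\Lambda$ vanishes on polynomials of degree at most two.

Polynomials are dense in $C^1(\mathcal B)$ and are spanned by powers of linear forms. Hence $\Lambda(\ell^k)\ne0$ for some linear form $\ell$ and some $k\ge3$. Take $k$ minimal for this $\ell$. For small $\tau>0$ and $\theta\in\{1/2,3/2\}$, the function $-(1+\tau\ell)^\theta$ belongs to the cone. Therefore,
$$0\ge\Lambda\big((1+\tau\ell)^\theta\big)=\binom{\theta}{k}\tau^k\Lambda(\ell^k)+O(\tau^{k+1}).$$
This cannot hold for both values of $\theta$, since $\binom{3/2}{k}\big/\binom{1/2}{k}=3/(3-2k)<0$. ∎

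Call a smooth function on a compact domain *regular* if it is negative on the boundary and has $0$ as a regular value. By the standard isotopy lemma, a sufficiently small $C^1$ perturbation preserves regularity and the diffeomorphism types of the zero set and the positivity set.

**LEMMA 4.3.** *For every finite connected simplicial complex $Y$, there are rational matrices $M_1,M_2$ such that the component of the origin in* (4.1) *is bounded and homotopy equivalent to $Y$.*

*Proof.* Embed $Y$ in some $\mathbb R^r$. It has a compact smooth regular neighborhood, which deformation retracts onto it [10]. On a large ball $\mathcal B$, choose a regular function $F$ whose nonnegativity set is this neighborhood. By Lemma 4.2, there is a regular function $V$ of the form (4.2), with rational coefficients, such that $\{V>0\}\simeq Y$.

*Step 1: removing the square roots.* Introduce $a,b\in\mathbb R^h$ and a large rational constant $\rho$, and define
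$$\Psi(y,a,b)=p(y)-\rho\sum_j\big(a_jb_j-\beta_j(y)\big)^2-\sum_j\alpha_j(y)(a_j+b_j).\tag{4.3}$$
Fix $0<\mu_0<\min_j\min_{\mathcal B}\beta_j$. We use the coordinates $(y,a,\mu)$, where $\mu_j=a_jb_j-\beta_j(y)$, on the region $y\in\mathcal B$, $a_j>0$, $|\mu_j|\le\mu_0$.

In these coordinates, $b_j=(\beta_j+\mu_j)/a_j$. Thus $\Psi$ is strictly concave in $a$ and is maximized at $a_j=\sqrt{\beta_j+\mu_j}$, with value
$$V_\rho(y,\mu)=p(y)-\rho\|\mu\|^2-2\sum_j\alpha_j(y)\sqrt{\beta_j(y)+\mu_j}.$$
For large $\rho$, this function is strictly concave in $\mu$ and negative whenever some $|\mu_j|=\mu_0$. Its maximizer $\mu^*(y)$ is interior and satisfies $2\rho\mu_j^*=-\alpha_j/\sqrt{\beta_j+\mu^*_j}$. It is therefore smooth and uniformly $O(1/\rho)$.

Put $\tilde V(y)=V_\rho(y,\mu^*(y))$. Since $\nabla\tilde V=(\nabla_yV_\rho)(y,\mu^*)$, we have $\tilde V\to V$ in $C^1$ as $\rho\to\infty$. Fix $\rho$ so large that $\tilde V$ is regular and $\{\tilde V>0\}\simeq Y$.

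The function $\Psi$ tends uniformly to $-\infty$ as any $a_j$ tends to $0$ or $\infty$. Choose $R$ so that $\Psi<0$ unless $1/R<a_j<R$ for all $j$. Let $\Omega$ be the compact domain obtained by imposing $1/R\le a_j\le R$. Then $\Psi<0$ on $\partial\Omega$. Every critical point of $\Psi$ is a maximizer in $(a,\mu)$ and lies over a critical point of $\tilde V$ with the same value. Hence $\Psi$ is regular on $\Omega$.

Now move $a$ linearly to its maximizer. Then move $\mu$ linearly to $\mu^*$, keeping $a$ at its maximizer. By concavity, neither motion decreases $\Psi$. This deformation retraction shows that
$$\Omega\cap\{\Psi>0\}\simeq\{\tilde V>0\}\simeq Y.$$

*Step 2: obtaining $\Psi$ as a first variation.* Let $\kappa=(\kappa_0,y,a,b)\in\mathbb R^m$, where $m=1+r+2h$, and let $\Theta=\operatorname{diag}\kappa$. Define the following arrays:

- $L$ has a one in row $b_j$ and column $a_j$ for each $j$, and zeros elsewhere;
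- $e$ has zeros in the $b$ positions and ones elsewhere;
- $c$ has zeros in the $a$ positions and ones elsewhere.

Put $T=\Theta(I-L\Theta)^{-1}=\Theta+\Theta L\Theta$. With $ab$ denoting the entrywise product,
$$Z:=c^\top Te=\kappa_0+\sum_iy_i+\sum_ja_jb_j,$$
$$u:=Te=(\kappa_0,y,a,ab),\qquad v:=T^\top c=(\kappa_0,y,ab,b).$$
Every monomial of (4.3) is a product of an element of $\{1,y_i,a_j,a_jb_j\}$ and an element of $\{1,y_i,b_j,a_jb_j\}$. Consequently,
$$\Psi=c_0+c_1^\top u+v^\top e_1+v^\top Wu$$
for rational $c_0,c_1,e_1,W$, where all entries of $c_1,e_1,W$ indexed by $\kappa_0$ vanish. Define
$$Z_\epsilon=\epsilon c_0+(c+\epsilon c_1)^\top\Theta\big(I-(L+\epsilon W)\Theta\big)^{-1}(e+\epsilon e_1).$$
The derivative of $\Theta(I-(L+\epsilon W)\Theta)^{-1}$ at $\epsilon=0$ is $TWT$. Hence the derivative of $Z_\epsilon$ there is $\Psi$. Since $\kappa_0$ enters $Z_\epsilon$ only as an additive term,
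$$Z_\epsilon=Z+\epsilon\Psi_\epsilon(y,a,b),\qquad \Psi_\epsilon\to\Psi\ \text{ in }C^1(\Omega).$$
Moreover, $\Delta_\epsilon=\det(I-(L+\epsilon W)\Theta)$ does not depend on $\kappa_0$ and tends to $1$ uniformly on $\Omega$.

Fix a small rational $\epsilon>0$ and set
$$X'=\{\kappa:(y,a,b)\in\Omega,\ Z<0<Z_\epsilon\}.$$
This set projects onto $\Omega\cap\{\Psi_\epsilon>0\}$, which lies in the interior of $\Omega$. Its fibers are intervals of length $\epsilon\Psi_\epsilon$ with continuous endpoints. Thus $X'$ is open, bounded, and homotopy equivalent to $Y$. On its boundary, $Z$ or $Z_\epsilon$ vanishes. It follows that $X'$ is a connected component of $\{f_1f_2\ne0\}$, where $f_1=Z$ and $f_2=\Delta_\epsilon Z_\epsilon$.

*Step 3: determinantal form.* By the Schur complement formula,
$$f_2=\det\begin{bmatrix}I-(L+\epsilon W)\Theta&e+\epsilon e_1\\-(c+\epsilon c_1)^\top\Theta&\epsilon c_0\end{bmatrix},$$
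and $f_1$ is the same expression with $\epsilon=0$. Each therefore has the form $f(\kappa)=\det(E_0+E_1\operatorname{diag}(\kappa,0))$.

Choose a rational point $\kappa^*\in X'$. The matrix $E=E_0+E_1\operatorname{diag}(\kappa^*,0)$ is invertible, and
$$f(\kappa^*+\kappa)/f(\kappa^*)=\det(I-M'\operatorname{diag}\kappa),$$
where $M'$ is the leading $m\times m$ block of $-E^{-1}E_1$. Applying this to $f_1$ and $f_2$ gives $M_1$ and $M_2$. The component of the origin in (4.1) is $X'-\kappa^*$. ∎

*Proof of Theorem* 4.1. Apply Lemma 4.3 to a finite connected two-dimensional complex with fundamental group $\Gamma$. Then apply Theorem 3.1 with $M=\operatorname{diag}(M_1,M_2)$ and $[k]=\operatorname{diag}(k,k)$. This proves existence.

To compute suitable matrices, enumerate all rational pairs $(M_1,M_2)$. Whenever $X$ is bounded, compute a presentation of $\pi_1(X,0)$ and start a search for Tietze transformations leading to the given presentation. Interleave these searches. By the existence statement, one of them terminates. ∎

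**COROLLARY 4.4.** *For diagonal controllers stabilizing two stable plants, every positive integer occurs as the number of persistent components. For one fixed pair of plants, $\mathcal K_q$ contains $2^{\lfloor q/q_0\rfloor}$ controllers no two of which are linked, for every $q$.*

*Proof.* For the first claim, use finite cyclic groups. For the second, use the free group on two generators and apply Lemma 3.2 to its positive words of length $\lfloor q/q_0\rfloor$. ∎

## 5. Undecidability and memory.

For each fixed $q$, connectivity of $\mathcal K_q$ is decidable. This fails when the order is free. Throughout this section, $\mathcal K_q$ consists of the diagonal controllers that stabilize two plants.

**THEOREM 5.1.** *No algorithm decides, from two stable strictly proper plants with rational coefficients, whether the stabilizing set is eventually connected. Nor does any algorithm decide whether it has finitely many persistent components.*

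*Proof.* By Theorem 4.1, such algorithms would decide triviality or finiteness of finitely presented groups. ∎

From now on, fix a finitely presented group $\Gamma_*$ with an unsolvable word problem. Let $\mathcal P_*=(\varphi M_1,\varphi M_2)$ be the pair of plants supplied by Theorem 4.1. Theorem 3.1 and Lemma 3.2 give
$$K_w\text{ is linked to the zero controller}\iff w=1\text{ in }\Gamma_*.\tag{5.1}$$
Let $\operatorname{mem}(q)$ be the least $q'\ge q$ such that any two linked controllers in $\mathcal K_q$ are joined in $\mathcal K_{q'}$. It is finite because $\mathcal K_q$ has finitely many components.

**THEOREM 5.2.** *For the fixed pair $\mathcal P_*$, it is undecidable whether a given stabilizing controller with rational coefficients is linked to zero. Moreover, no computable function bounds $\operatorname{mem}(q)$.*

*Proof.* The first claim follows from (5.1). If $\operatorname{mem}\le f$ with $f$ computable, one could decide (5.1) by testing whether $K_w$ and zero lie in the same component of $\mathcal K_{f(q)}$, where $q$ is the order of $K_w$. ∎

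The difficulty is already present for components of the static stabilizing set.

**THEOREM 5.3.** *Given two stable strictly proper plants and a static diagonal gain stabilizing both, all with rational coefficients, it is undecidable whether that gain is linked to zero.*

*Proof.* Given a word $w$, form the plants
$$P_j^w=\begin{bmatrix}I\\I\end{bmatrix}\varphi M_j\begin{bmatrix}I&\operatorname{diag}k^w\end{bmatrix},\qquad j=1,2,$$
realized as the indicated interconnections. They are stable and strictly proper. Their closed loops under $\operatorname{diag}(k,k')$ are exactly the closed loops of $\mathcal P_*$ under the local controllers $k_i+k_i^wk_i'$, realized by series and parallel connection. In particular, the static gain $\operatorname{diag}(0,I)$ is stabilizing.

A path from this gain to zero gives, for $\mathcal P_*$, a stabilizing path from a realization of $k^w$ to a realization of zero. Hence $w=1$.

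Conversely, suppose that $w=1$. Along $\operatorname{diag}(tk^w,(1-t)I)$, for $0\le t\le1$, the combined local controllers are stable and have transfer functions $k^w$. This path is therefore stabilizing. By Lemma 2.1, its initial point is linked to the static gain. From its endpoint, keep $k'=0$ and follow the path from $K_w$ to zero given by (5.1).

The static gain is thus linked to zero if and only if $w=1$. ∎

## 6. Cost barriers.

Local search needs more than a stabilizing path, since it must also control the cost along that path. Realize $\mathcal P_*$ as in (3.1) with $M=\operatorname{diag}(M_1,M_2)$. Let $x(0)$ be standard normal, let the controller states start at zero, and define
$$J(K)=\mathbb E\int_0^\infty\|u(t)\|^2\,dt .$$
This is the quadratic cost of [9] with state weight zero and input weight $I$. The zero controller is globally optimal.

**THEOREM 6.1.** *For every computable $f:\mathbb N\to\mathbb N$, there are an order $q$ and a stabilizing controller $K\in\mathcal K_q$ for $\mathcal P_*$ with the following properties. It is linked to zero, but every stabilizing path from $K$ to zero, of any order, contains a controller of cost greater than $f(q+\lceil J(K)\rceil)$.*

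The proof rests on an estimate that is independent of the controller order. Parametrize traces by $\tau=\sqrt s/(1+\sqrt s)\in[0,1]$. Let $\Pi_\nu(K)$ be the polygon that interpolates the trace of $K$ at $\tau=0,1/\nu,\dots,1$.

**LEMMA 6.2.** *There is an integer $c_*$, depending only on $\mathcal P_*$, with the following property. If $K$ is stabilizing, $J(K)\le H$ with $H\ge1$, and $\nu\ge c_*H$, then $\Pi_\nu(K)$ lies in $X$ and is homotopic there to the trace of $K$.*

The lemma is proved in Appendix B.

*Proof of Theorem* 6.1. Suppose that the statement fails for $f$. Given $w$, compute $K_w$, its order $q$, and its cost. The cost is a rational number obtained from a Lyapunov equation. Put
$$H=\max\{1,\lceil J(K_w)\rceil,f(q+\lceil J(K_w)\rceil)\},\qquad\nu=c_*H .$$
The vertex lists of closed $\nu$-gons in $X$ based at $0$ form a semialgebraic set. Test whether the rational point $\Pi_\nu(K_w)$ lies in the component of the constant polygon.

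If it does, Lemma 6.2 shows that the trace of $K_w$ is null-homotopic, so $w=1$. Conversely, if $w=1$, our supposition gives a path from $K_w$ to zero with cost at most $H$. By Lemma 6.2, applying $\Pi_\nu$ gives a continuous path of polygons in $X$, so the test succeeds. This decides the word problem of $\Gamma_*$, a contradiction. ∎

*Remark* 6.3. Taking $f(n)=n$ gives a controller in the persistent component of the optimum from which no path of nonincreasing cost reaches zero, however many states are added.

## 7. One plant with an $H_\infty$ constraint.

Repeated controllers are unnecessary if a performance requirement is imposed. Consider a plant with disturbance $\omega$ and performance output $\zeta$, of the form
$$y=\varphi Mu+D\omega,\qquad\zeta=\varphi Eu+G\omega,\tag{7.1}$$
where $M,D,E,G$ are constant. It is realized with one stable filter $\varphi$ per input. Each station now has its own controller.

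**THEOREM 7.1.** *From a finite presentation of $\Gamma$, one can compute a plant* (7.1) *with rational coefficients and two disturbance inputs such that the persistent components of*
$$\{K\text{ diagonal and stabilizing}:\|T_{\zeta\omega}(K)\|_\infty<1\}$$
*are in bijection with $\Gamma$. In particular, eventual connectivity of this set is undecidable.*

*Proof.* Embed a finite connected two-dimensional complex with fundamental group $\Gamma$ in $\mathbb R^r$, with $r\ge5$. The complex has codimension at least three, so the boundary of a smooth regular neighborhood is connected and has fundamental group $\Gamma$. Approximating a regular defining function in $C^1$ gives a rational polynomial $F$ whose zero set has a compact component diffeomorphic to this boundary.

Introduce variables for the monomials of $F$ and for intermediate products. The equation $F=0$ becomes a system in variables $\xi$, consisting of one affine equation and equations $\xi_l=\xi_i\xi_j$. Replace each product equation, using two new variables, by
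$$a=\xi_i,\qquad b=\xi_j,\qquad ab=\xi_l .$$

We now build a static network with one station for each variable. A station $\xi_i$ measures $\omega_1+\omega_2$, a station $a$ measures $\omega_2$, and the corresponding station $b$ measures $\omega_1+u_a$. Their outputs are
$$u_{\xi_i}=\xi_i\omega_1+\xi_i\omega_2,\qquad u_a=a\omega_2,\qquad u_b=b\omega_1+ab\,\omega_2 .$$
Each equation of the system states that the coefficient of one disturbance vanishes in a fixed linear combination of these outputs and the disturbances. For each equation, add one more station that measures the other disturbance. Take the linear combination plus the output of this station as a performance output.

The resulting closed-loop matrix $T(\kappa)$ is polynomial in the gains. It vanishes exactly when all the equations hold and each added gain cancels the remaining coefficient in its row. Its real zero set is therefore the graph of a polynomial map over $\{F=0\}$. This set has a compact component $\Sigma$ with fundamental group $\Gamma$.

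For a nonnegative continuous semialgebraic function on a compact semialgebraic set, sufficiently low sublevel sets deformation retract onto the zero set [2, 7]. Apply this to $\|T\|$ on a compact neighborhood of $\Sigma$ that contains no other zeros. For small rational $\delta>0$, the component of $\{\|T\|<\delta\}$ containing $\Sigma$ is bounded and has fundamental group $\Gamma$.

Choose a rational point $\kappa^*$ in this component. Absorb the gains $\kappa^*$ into the network, divide the performance output by $\delta$, and precede every control input by $\varphi$. This gives a plant (7.1).

The network has no feedback loops, so a controller is stabilizing exactly when all its local realizations are stable. Its closed-loop transfer matrix is $T(\kappa^*+\varphi k)/\delta$. By the maximum principle, the feasible controllers are exactly those admissible for
$$\mathcal U=\{(n,d):d_i\ne0\text{ for all }i,\ \|T(\kappa^*+n/d)\|<\delta\}.$$
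This set satisfies (U1) and (U2), so Theorem 3.1 gives the bijection. A suitable network, $\delta$, and $\kappa^*$ can be found by the search used for Theorem 4.1. Undecidability follows from the Adian–Rabin theorem. ∎

## 8. Conclusion.

For diagonal controllers that must stabilize two plants, the components that survive unlimited memory can be indexed by any finitely presented group. As a result, eventual connectivity is undecidable, and neither the memory nor the cost needed to connect two controllers has a computable bound. The realization of arbitrary groups and the undecidability of eventual connectivity also hold for one plant under an $H_\infty$ constraint. In these settings, any decidable condition guaranteeing eventual connectivity must miss some plants that have it.

Two questions remain open. The first is whether undecidability holds for one plant and a sparsity pattern, with stability as the only constraint. Our construction needs either a second determinant or a norm bound. The second is whether the results persist under perturbation of the plants, since the squeezing argument uses their zero at the origin.

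## Appendix A. Proof of Lemma 2.1.

Pad each realization at least once. Any similarity transformation $S$ of the original states can then be performed along a path. Indeed, one of $\operatorname{diag}(S,\pm1)$ has positive determinant, both act identically on the padded realization, and the matrices of positive determinant form a connected set.

We may therefore assume the Kalman form
$$\begin{bmatrix}A_1&*&*\\0&A_2&*\\0&0&A_3\end{bmatrix},\qquad\begin{bmatrix}*\\B_2\\0\end{bmatrix},\qquad\begin{bmatrix}0&C_2&*\end{bmatrix},$$
where $(A_2,B_2,C_2)$ is minimal and $A_1,A_3$ are Hurwitz. Scale the starred blocks to zero, and then move $A_1$ and $A_3$ linearly to $-I$. The transfer function is unchanged, and the hidden modes remain stable. Both realizations have now become padded minimal realizations. Minimal realizations of the same transfer function are similar, which completes the proof. ∎

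## Appendix B. Proof of Lemma 6.2.

Below, $c$ denotes constants that depend only on the plant. The transfer matrix from $x(0)$ to $u$ is
$$R(s)=[k](I-\varphi M[k])^{-1}C(sI-A)^{-1},$$
and $J(K)$ is the squared $L^2$ norm of its impulse response. The Cauchy–Schwarz inequality gives $\|R(s)\|\le\sqrt{H/(2\operatorname{Re}s)}$ for $\operatorname{Re}s>0$. Since $CC^\top=I$, with $\kappa=\varphi k$ we have
$$\Phi(s):=[\kappa](I-M[\kappa])^{-1}=\varphi(s)R(s)(sI-A)C^\top .$$
For real $s>0$, it follows that $\|\Phi\|\le c\sqrt{Hs}/(1+s)$ on the disc of radius $s/2$ centered at $s$. Cauchy's estimate yields
$$\|\Phi(s)\|\le c\sqrt H,\qquad\|\Phi'(s)\|\le\frac{c\sqrt H}{\sqrt s\,(1+s)} .$$

Differentiating the definition of $\Phi$ gives $[\kappa']=(I-[\kappa]M)\Phi'(I-M[\kappa])$. The outer factors are uniformly bounded because $\kappa(s)\in X$. Also, $d\tau/ds\ge1/(4\sqrt s(1+s))$. Hence the trace is $c\sqrt H$-Lipschitz in $\tau$, and $\Pi_\nu(K)$ is uniformly within $c\sqrt H/\nu$ of it.

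On the other hand, $(I-M[\kappa])^{-1}=I+M\Phi$ has norm at most $c\sqrt H$ along the trace. By the Neumann series, the real ball of radius $1/(c\sqrt H)$ about each point of the trace lies in $X$. If $c_*$ is large enough and $\nu\ge c_*H$, the straight-line homotopy from the trace to $\Pi_\nu(K)$ stays in these balls. ∎
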